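\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\def\ee{\varepsilon}
\def\EE{\mathbf E}
\def\WW{\mathcal W}
\def\UU{\mathcal U}
\DeclareMathOperator\Prob{Prob}
\DeclareMathOperator\polylog{polylog}

\begin{document}

\title{Group Testing Decoded in Fewer Word Operations than Tests: The Optimal Scalar with a Precomputed Dictionary, a Sub-COMP Scalar Without}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study noiseless nonadaptive group testing with $k=n^\theta$ uniformly random infected persons, for fixed $0<\theta<1$. Wang, Gabrys, and Guruswami decode about $\ln(2)^{-2}k\ln n$ tests in $O(k\ln n)$ operations and ask how far the scalar can be lowered. We give two schemes that recover the infected set exactly, with polynomially small error probability, in $O(k(\ln\ln n)^2)$ operations. The machine is a word RAM that holds the outcomes as a bit array and can call a random hash function. The first scheme approaches the scalar $\max\{(1-\theta)/\ln2,\ \theta/\ln(2)^2\}$, which is optimal for every $\theta$. It consults a precomputed dictionary whose size is a large polynomial in $n$. The second needs no precomputation. It approaches $\max\{1/\ln2,\ \theta/\ln(2)^2\}$, which is below $\ln(2)^{-2}$ for every $\theta$ and optimal for $\theta\geq\ln2$.
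\end{abstract}

\section{Introduction}

Group testing (GT) finds $k$ infected persons among $n$ by testing pools. A pool is positive when it has an infected member. In nonadaptive GT all pools are fixed in advance, and a scheme has two costs: its number of tests and its decoding time \cite{AJS19}.

The first cost is well understood. Let $k=n^\theta$, and write the number of tests as a \emph{scalar} times $k\ln n$. With near-constant tests per person, the COMP decoder attains the scalar $\ln(2)^{-2}$, and the DD decoder attains $\max\{\theta,1-\theta\}\ln(2)^{-2}$ \cite{JAS19}. Coja-Oghlan, Gebhard, Hahn-Klimroth, and Loick \cite{CGH21} showed that the best possible scalar is
\[ c^*(\theta)=\max\Bigl\{\frac{1-\theta}{\ln2},\ \frac\theta{\ln(2)^2}\Bigr\}. \]
Their decoder, SPIV, attains it in time polynomial in $n$.

A second line of work aims at time sublinear in $n$; see Table~\ref{tab:fast}. Price--Scarlett \cite{PrS20} and Cheraghchi--Nakos \cite{ChN20} made both costs $O(k\ln n)$ by nonadaptive binary splitting. The closest work to ours is by Wang, Gabrys, and Guruswami \cite{WGG24}. They tuned splitting to COMP's scalar, and to DD's scalar with time quadratic in $k$ when $\theta<1/2$. They left open how much smaller the scalar can be.

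\begin{table}
\centering
\caption{Fast GT schemes. Scalars are stated up to a factor $1+\ee$.}
\label{tab:fast}
\def\arraystretch{1.3}\tabcolsep3pt
\begin{tabular}{ccc}
\toprule
scheme & scalar & decoding time\\
\midrule
SAFFRON \cite{LCP19} & $O(\ln k)$ & $O(k\ln k)$\\
bit mixing \cite{BCS21} & $O(1)$ & $O(k^2\ln k\ln n)$\\
splitting \cite{PrS20,ChN20} & $O(1)$ & $O(k\ln n)$\\
\cite[Thm.~1]{WGG24} & $\ln(2)^{-2}$ & $O(k\ln n)$\\
\cite[Thm.~2]{WGG24}, $\theta<1/2$ & $(1-\theta)\ln(2)^{-2}$ & $O(k^2\ln n)$\\
SPIV \cite{CGH21} & $c^*(\theta)$ & polynomial in $n$\\
Theorem~\ref{thm:opt}, with dictionary & $c^*(\theta)$ & $O(k(\ln\ln n)^2)$\\
Theorem~\ref{thm:free}, no dictionary & $\max\{\frac1{\ln2},\frac\theta{\ln(2)^2}\}$ & $O(k(\ln\ln n)^2)$\\
\bottomrule
\end{tabular}
\end{table}

We lower both costs at once. With a precomputed dictionary we reach $c^*(\theta)$ for all $\theta$. Without one we beat COMP's scalar for all $\theta$ and reach $c^*(\theta)$ for $\theta\geq\ln2$. In both cases the decoder performs asymptotically fewer word operations than there are tests. Each person is in $\Theta(\ln n)$ scattered tests, so the decoder cannot afford to look them up one by one, even for the infected persons alone. We therefore confine each person to a block of polylogarithmic size, where lookups can be batched. We also replace the logarithmically many levels of splitting by $O(\ln\ln n)$ levels.

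Several ingredients are borrowed. Phase I is a variant of the splitting in \cite{PrS20,ChN20,WGG24}. Concatenation in GT goes back to \cite{KaS64}, and fast decoders built on it include \cite{INR10,GuW23}. Recovering an unordered set of symbols and leaving the stitching to an outer code is common in unsourced random access \cite{FJC19,ARF22}. Lemma~\ref{lem:inner} is a version of approximate recovery at the counting bound \cite{ScC16}. Correcting a draft by looking at unexplained tests follows DD and SPIV. Sorting many short keys per word is a known technique \cite{AlH97}, and bounding a search by a moment of its list size is familiar from sequential decoding \cite{Ari96}.

Section~\ref{sec:state} gives the model and the theorems. Section~\ref{sec:common} builds the part common to both schemes. Sections \ref{sec:opt} and~\ref{sec:free} complete the two proofs.

\section{Problem Statement and Main Results}\label{sec:state}

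Let $k=\lceil n^\theta\rceil$. The infected set is a uniformly random $k$-subset of the $n$ persons. The measurement matrix $G\in\{0,1\}^{m\times n}$ puts person $x$ in test $i$ when $G_{ix}=1$. The decoder receives the $m$ outcomes and must output the infected set.

The decoder is a word RAM with $\Theta(\ln n)$-bit words. Addition, multiplication, shifts, Boolean operations, comparisons, and memory accesses cost one operation each. The outcomes are stored as a bit array. As in \cite{WGG24}, the matrix is described by a truly random hash function, and a call costs one operation. A call takes $O(1)$ words and returns one word. Implied constants may depend on $\theta$ and $\ee$.

\begin{theorem}[Attaining the optimal scalar]\label{thm:opt}
Let $\theta\in(0,1)$ and $\ee>0$. For all large $n$ there is a scheme that
(a) has at most $(1+\ee)c^*(\theta)k\ln n$ tests,
(b) decodes in $O(k(\ln\ln n)^2)$ operations,
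(c) errs with probability $n^{-\Omega(1)}$, and
(d) consults a read-only dictionary of size $n^{O(1)}$, computed beforehand in $n^{O(1)}$ time from $n,\theta,\ee$ alone.
\end{theorem}

The exponent in (d) depends on $\theta$ and $\ee$ and is very large. The next theorem does without the dictionary.

\begin{theorem}[Beating COMP without precomputation]\label{thm:free}
Let $\theta\in(0,1)$ and $\ee>0$. For all large $n$ there is a scheme that
(a) has at most $(1+\ee)\max\{1/\ln2,\ \theta/\ln(2)^2\}k\ln n$ tests,
(b) decodes in $O(k(\ln\ln n)^2)$ operations, including the time to build every table it uses, and
(c) errs with probability $n^{-\Omega(1)}$.
\end{theorem}

By \cite[Theorem~1.1]{CGH21}, for large $n$, every nonadaptive scheme with at most $(1-\ee)c^*(\theta)k\ln n$ tests succeeds with probability below $\ee$. So the scalar of Theorem~\ref{thm:opt} is optimal, and so is that of Theorem~\ref{thm:free} when $\theta\geq\ln2$. Both running times are within a factor $O((\ln\ln n)^2)$ of the time needed to print the answer. If the outcomes must be read one at a time, packing them adds $O(k\ln n)$ operations.

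Unlike \cite[Theorem~1]{WGG24}, we do not promise that the rare errors are one-sided. Our constants are large, and the results are asymptotic. We do not know whether $c^*(\theta)$ can be reached this quickly without a dictionary when $\theta<\ln2$.

\section{The Common Strategy}\label{sec:common}

Write $\log$ for $\log_2$. We choose constants in the following order, each depending on the earlier ones: a small $\gamma\leq1/100$; the integer $t=\lceil200/\gamma\rceil$; a large integer $d$; an alphabet $\Sigma$ whose size is a power of two; and a large power of two $q$. Then $n\to\infty$. The symbol $o_q(1)$ denotes a bound that the choice of $q$ makes as small as we like. Put
\begin{gather*}
s=\lfloor(1-\gamma)d\log e\rfloor\geq d,\qquad \rho=d^{-2}<\gamma/4,\\
\ell=\lfloor q\ln2\rfloor,\qquad Q=2^sq.
\end{gather*}
Let $M\in[\ln^3n,2\ln^3n)$ and $h\in(\frac\gamma{40}\log k,\frac\gamma{20}\log k]$ be powers of two. Put
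\[ K=M\ell,\quad B=2^b=Mq,\quad W=\Bigl\lceil\frac k{(1-2\gamma)K}\Bigr\rceil. \]

\subsection{Wards and households}

Person $x\in\{0,\dots,n-1\}$ belongs to \emph{ward} $x\bmod W$. Each ward has its own tests and hash values and is decoded separately. The \emph{label} of $x$ is $\lfloor x/W\rfloor$, written in $\nu=\lceil\log(n/W)\rceil$ bits with the lowest bit first. All labels ending in $0$ are in use, and we treat unused labels as healthy persons.

The persons of a ward who share a prefix of length $b+h$ form a \emph{household}. The remaining $\nu'=\nu-b-h\leq\log(n/k)$ bits are the \emph{suffix}. An infected person is \emph{crowded} if another member of the same household is infected.

\begin{lemma}\label{lem:ward}
Except with probability $e^{-\Omega(K)}$, a ward has between $(1-3\gamma)K$ and $(1-\gamma)K$ infected persons. Given any such count, it has a crowded person with probability at most $k^{-\gamma/50}$, and more than $t$ of them with probability at most $k^{-2}$.
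\end{lemma}
\begin{IEEEproof}
The count is hypergeometric with mean $(1-2\gamma+o(1))K$, so the Chernoff bound gives the first claim. Now reveal the infected persons one by one. Each joins an already infected household with probability at most $K2^{\nu'}/(2^{\nu-1}-K)\leq4k^{-\gamma/40}$. A crowded person requires one such step, and more than $t$ require at least $t/2$ such steps. The two probabilities are thus at most $4Kk^{-\gamma/40}$ and $(4Kk^{-\gamma/40})^{t/2}$.
\end{IEEEproof}

From now on we condition on the counts of all wards and assume that they are in this range. The wards are then independent, and each has a uniformly random infected set of the given size. A ward is \emph{typical} if it has at most $t$ crowded persons.

\subsection{Phase I: splitting with doubling steps}

Phase I has a level for each $u=1,2,4,\dots,h/2$. Level $u$ extends prefixes of length $b+u$ by $u$ bits. Choose greedily a code $\chi\colon\{0,1\}^u\to\{0,1\}^{8u}$ of distance at least $2u$. This is possible because $\sum_{i<2u}\binom{8u}i\leq2^{7u}$. The level has $8u$ rows of $2B$ tests. Consider a person whose label starts with $Pv$, where $|P|=b+u$ and $|v|=u$. In row $j$ this person joins the test obtained by hashing $(P,j,\chi_j(v))$.

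The watch list $\WW_1$ holds all $2B$ prefixes of length $b+1$. For each $P\in\WW_u$, the decoder reads the $16u$ outcomes at the hashes of $(P,j,0)$ and $(P,j,1)$. It puts on $\WW_{2u}$ every $Pv$ whose $8u$ tests are all positive. The households on $\WW_h$ are called \emph{listed}.

\begin{lemma}\label{lem:split}
Every household with an infected member is listed, and $\EE|\WW_u|\leq4B$ for all $u$.
\end{lemma}
\begin{IEEEproof}
A prefix with an infected member is never discarded. Two random persons of the ward share a prefix of length $b+u$ with probability at most $2^{1-b-u}$. So the expected number of such prefixes with two or more infected members is at most $K2^{-u}$. In expectation they contribute at most $K$ extensions.

Let $P\in\WW_u$ have at most one infected member, and let $Pv$ have none. Then $Pv$ has at least $2u$ hash inputs that no infected person uses. Condition on the infected set, the earlier levels, and the hash values that infected persons use. Each of these $2u$ inputs independently leads to a positive test with probability at most $K/(2B)\leq1/2$. So $P$ contributes at most $2^u2^{-2u}\leq1/2$ such extensions in expectation. Adding the at most $K$ infected extensions gives $\EE|\WW_{2u}|\leq2K+\EE|\WW_u|/2$.
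\end{IEEEproof}

\subsection{Phase II: cells of constant size}

Each scheme will specify a number $D\in[\log k,\log n]$. Put
\[ R=\lceil(1+20\gamma)D/d\rceil,\quad\text{so}\quad\frac{\log k}d\leq R\leq\frac{2\log n}d. \]
Each scheme will also give every person $x$ a \emph{codeword} $c(x)\in\Sigma^R$, whose entries we call \emph{letters}.

Phase II has $R$ rounds. A round has $M$ \emph{cells}, and a cell has $d$ rows of $q$ tests. The hash function supplies the following independent uniform objects:
\begin{itemize}
\item for each household $H$ and round $j$, a cell of that round and a map $\pi_{H,j}\colon\Sigma\to[Q]$;
\item for each cell, a map $\phi\colon[Q]\to[q]^d$.
\end{itemize}
In the cell of $H$ in round $j$, a letter $\mu$ has the \emph{symbol} $\sigma=\pi_{H,j}(\mu)$. The tests of $\mu$, and of $\sigma$, are $\phi(\sigma)_i$ in row $i$, for $i=1,\dots,d$. A member $x$ of $H$ joins the tests of the letter $c_j(x)$.

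The \emph{list} $L$ of a cell is a smallest subset of $[Q]$ whose tests together are exactly the positive tests of the cell. Ties are broken lexicographically. For a household $H$ and a round $j$, define four sets of letters:
\begin{itemize}
\item $T_j$, the letters of the infected members of $H$;
\item $A_j$, the letters whose symbols lie in $L$;
\item $V_j\supseteq T_j$, the letters whose tests are all positive;
\item $F_j^*$, the letters with a positive test that contains no infected person outside $H$.
\end{itemize}

The decoder can compute $A_j$ and $V_j$. From the sets $A_j$ it will \emph{draft} at most one member of each listed household. It then computes $F_j$, which is defined like $F_j^*$ with ``drafted'' in place of ``infected.'' The draft of $H$ is \emph{wrong} if the set of its drafted members differs from the set of its infected members.

\subsection{Number of tests}

A ward has at most $16Bh\leq\gamma B\log k$ tests in Phase I and $BdR$ tests in Phase II. Since $WB=(1+O(\gamma))k/\ln2$,
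\begin{equation}\label{eq:tests}
m=(1+O(\gamma))\,kD/\ln2,
\end{equation}
where the implied constant is absolute.

As in \cite{WGG24}, we separate wrong answers (WA) from runs that exceed the time limit (TLE).

\subsection{WA analysis: what does one cell reveal?}

\begin{lemma}\label{lem:inner}
Suppose that the symbols of the infected persons in a cell form a fixed set $S$ with $|S|\leq\ell$. Then $|S\setminus L|<3q/(\gamma d)$ with probability $1-o_q(1)$ over $\phi$.
\end{lemma}
\begin{IEEEproof}
We have $|L|\leq|S|$. Fix $S'$ with $|S'|\leq|S|$, and let $i=|S\setminus S'|$ and $i'=|S'\setminus S|\leq i$. In one row, the sets $S\cap S'$, $S\setminus S'$, and $S'\setminus S$ throw balls into $q$ bins. Replace the three numbers of balls by independent Poisson variables with the same means. Each equals its mean with probability at least $1/(e\sqrt q)$. So the true probability of any event is at most $(e\sqrt q)^3$ times its Poisson probability.

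In the Poisson model the bins are independent. A bin is hit by $S$ and missed by $S'$ with probability
\[ e^{-|S'|/q}(1-e^{-i/q})\geq\tfrac12(1-e^{-i/q}). \]
The reverse has probability at least $\frac12(1-e^{-i'/q})$. So the two sets agree on a bin with probability at most
\[ \tfrac12(e^{-i/q}+e^{-i'/q})\leq e^{-i'/q-(i-i')/(3q)}. \]
Here we used $(1+e^{-z})/2\leq e^{-z/3}$ for $0\leq z\leq1$. They agree on all $dq$ tests with probability at most $(e\sqrt q)^{3d}e^{-di'-d(i-i')/3}$.

For given $i$ and $i'$, the number of sets $S'$ is at most
\[ 2^qQ^{i'}/i'!\leq2^qe^q2^{si'}\leq e^{2q+(1-\gamma)di'}. \]
The product of the last two bounds is at most $(e\sqrt q)^{3d}e^{2q-\gamma di}$. Summing over $i'\leq i\leq q$ with $i\geq3q/(\gamma d)$ gives $q^{O(d)}e^{-q}$.
\end{IEEEproof}

For Lemmas \ref{lem:round}--\ref{lem:unlucky}, fix a typical ward, its infected persons, and their codewords. The rounds are then independent.

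A cell is \emph{balanced} if it receives between $\ell/2$ and $(1-\gamma/2)\ell$ infected persons. A round is \emph{regular} for $H$ if three conditions hold: the cell of $H$ is balanced, at most half of each row of that cell is positive, and no two distinct letters of $H$ share a test. In a regular round $F_j^*\subseteq T_j$. Indeed, a positive test with no infected person outside $H$ is a test of a letter in $T_j$, and hence of no other letter.

\begin{lemma}\label{lem:round}
Fix $H$ and $j$. Let $\mu$ denote a letter in $T_j$ and $\mu'$ a letter outside $T_j$.

(a) The round is regular with probability $1-o_q(1)$.

(b) Condition on any choices of cells that make the cell of $H$ balanced. Then $\Prob\{\mu'\in A_j\}\leq2^{-s}$. If $H$ has exactly one infected member, then also $\Prob\{\mu\notin A_j\}\leq13/(\gamma d)$.

(c) $\Prob\{\mu\notin F_j^*\}\leq3\cdot2^{-d}$.

(d) If an event $\mathcal E$ is determined by the choices of cells and by the symbols and tests of the infected persons, then
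\[ \Prob\{\mathcal E,\ \mu'\in V_j\}\leq2^{1-d}\Prob\{\mathcal E\}+o_q(1). \]
\end{lemma}
\begin{IEEEproof}
(a) Up to an additive $t+1$, the number of infected persons in the cell is binomial with mean between $(1-4\gamma)\ell$ and $(1-\gamma)\ell$. By Chebyshev's inequality the cell is balanced with probability $1-o_q(1)$. In a balanced cell, the expected positive fraction of a row is at most $1-2^{-(1-\gamma/2)}+o_q(1)$, which is bounded below $1/2$. The bounded differences inequality gives the second condition. The third fails with probability at most $|\Sigma|^2(1/Q+d/q)$.

(b) The symbol of $\mu'$ is uniform and independent of $L$, and $|L|\leq q$. This gives the first bound. The cell has at least $\ell/2-t\geq q/4$ uncrowded infected persons. Their symbols are independent and uniform, so they all have the same probability of being missed by $L$. Each shares its symbol with another infected person with probability at most $2^{-s}$. At most $|S\setminus L|$ persons with unshared symbols are missed. By Lemma~\ref{lem:inner}, the probability is at most $2^{-s}+12/(\gamma d)+o_q(1)$.

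(c), (d) Suppose that we have revealed at most $q$ symbols and their tests, and that these tests fill at most half of each row. Take a letter whose symbol has not been revealed. Its symbol is one of the revealed ones with probability at most $2^{-s}$, and otherwise its tests are fresh. So all its tests are filled with probability at most $2^{-s}+2^{-d}\leq2^{1-d}$. For (c), reveal the infected persons outside $H$. For (d), reveal all infected persons. By (a), the supposition fails with probability $o_q(1)$.
\end{IEEEproof}

\subsection{WA analysis: how far do wrong drafts spread?}

\begin{lemma}\label{lem:overlap}
With probability at least $1-k^{-2}$, every household has at most $\rho R$ irregular rounds, and every two households share a cell in only $o(R)$ rounds.
\end{lemma}
\begin{IEEEproof}
For one household, the first claim fails with probability at most $2^Ro_q(1)^{\rho R}$. This is at most $n^{-4}$ once $q$ is large. Two households share $z=\lceil5\ln n/\ln\ln n\rceil$ cells with probability at most $(R/M)^z\leq n^{-5}$. Take union bounds.
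\end{IEEEproof}

The \emph{contents} of a cell are its map $\phi$ and the maps $\pi_{H,j}$ of the households sent to it. Given the choices of cells, distinct cells have independent contents.

\begin{lemma}\label{lem:unlucky}
For each household $H$ and set $J$ of rounds, let $\UU_H(J)$ be an event. Given the choices of cells, suppose that it is determined by the contents of the cells of $H$ in the rounds $J$. Suppose also that it has conditional probability at most $p_H$ whenever these cells are balanced. Call $H$ \emph{unlucky} if $\UU_H(J)$ holds for every $J$ with $|J|\geq(1-2\rho)R$. Then for each constant $f\geq1$,
\[ \Prob\{\text{at least $f$ are unlucky}\}\leq\Bigl(\sum_Hp_H\Bigr)^f+k^{-2}. \]
\end{lemma}
\begin{IEEEproof}
Condition on the choices of cells. By Lemma~\ref{lem:overlap}, at a cost of $k^{-2}$ we may assume that every household has at most $\rho R$ unbalanced cells and that every pair shares $o(R)$ cells. Take distinct $H_1,\dots,H_f$. Let $J_i$ be the rounds in which the cell of $H_i$ is balanced and is not used by the other $f-1$. Then $|J_i|\geq(1-2\rho)R$, and the events $\UU_{H_i}(J_i)$ are independent. So all $f$ households are unlucky with probability at most $\prod_ip_{H_i}$. Sum over the $H_i$.
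\end{IEEEproof}

Call a round \emph{reliable} for $H$ if it is regular and $F_j=F_j^*$. This equality holds whenever no other household in the cell has a wrong draft. Hence, if the event of Lemma~\ref{lem:overlap} holds and the ward has $O(1)$ wrong drafts, then
\begin{equation}\label{eq:reliable}
\text{every $H$ has at most $2\rho R$ unreliable rounds.}
\end{equation}

\subsection{TLE analysis: many lookups per operation}

Put $\lambda=\log\log n$. An address within a ward has $O(\lambda)$ bits, so many addresses fit in one word. We store all sequences of short records contiguously, bit by bit.

\begin{lemma}\label{lem:pack}
Let $N\leq\polylog n$. Take an array of at most $N$ constant-size entries and at most $N$ requests. Each request reads an addressed entry or applies a constant-size update to it. All requests can be served, with the answers in their original order, in $O(\lambda+N\lambda^2/\log n)$ operations. This uses tables that are built once in $O(k)$ operations.
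\end{lemma}
\begin{IEEEproof}
A \emph{pass} scans one or two sequences of $O(\lambda)$-bit records from left to right. It keeps $O(\lambda)$ bits of state and writes $O(1)$ records per record read. Choose $g=\Theta(\log n/\lambda)$ so that the state and $2g$ records fit in $\frac12\log k$ bits. Tabulate the next $g$ steps of the pass as a function of these bits, in $\sqrt k\polylog n$ time. A pass over $N$ records then costs $O(1+N/g)$.

Merging two sorted sequences is a pass, and a block of $g$ records can be sorted by one table lookup. So merge sort costs $O((1+N/g)\log N)=O(\lambda+N\lambda^2/\log n)$.

Use passes to attach addresses to the entries and serial numbers to the requests. Sort everything by address, placing each entry before its requests. One more pass carries each entry through its requests, answering or applying them, and writes the new array. Finally, sort the answers by serial number.
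\end{IEEEproof}

We process every watch list in batches of $B$ prefixes. By Lemma~\ref{lem:split}, the expected number of batches per list is at most $5$. All hashed objects have ranges whose sizes are powers of two, so hash calls deliver them already packed.

At level $u$ of Phase I, a batch is an instance of Lemma~\ref{lem:pack} with $N=16uB$. The $16u$ answers for a prefix index a table of its surviving extensions. All these tables, and the codes $\chi$, take $2^{9h}\polylog n=o(k)$ time to build. There are $O(\lambda)$ levels and $\sum u<h$. So Phase I costs $O(B\lambda^2)$ in expectation.

In Phase II the array has one entry per cell. The entry holds the outcomes, the map $\phi$, and the number of drafted persons in each test, capped at $2$. It has constant size. The sets $A_j$ and $V_j$ are functions of the entry and $\pi_{H,j}$. The set $F_j$ is a function of these and the letter of $H$'s own draft. So each batch needs one read, one update to enter its drafts, and another read after all drafts are entered. Each has $N=RB$ and costs $O(B\lambda^2)$. The resulting $R$ sets of one household occupy $O(1)$ words. One further pass finds whether some positive test contains no drafted person.

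Call all this, together with any further $O(\lambda^2)$ operations per listed household, the \emph{routine work}. For one ward it has mean $O(B\lambda^2)$ and never exceeds $2^h\polylog n\leq k^{1/4}$. The wards are independent, so the total has mean $O(k\lambda^2)$ and variance $O(k^{5/4}\lambda^2)$. By Chebyshev's inequality,
\begin{equation}\label{eq:routine}
\text{the routine work is $O(k\lambda^2)$}
\end{equation}
except with probability $k^{-1/2}$.

\subsection{Section wrap up}

It remains to choose the codewords, the drafting rule, and the final rule. In both schemes we stop the decoder after a large constant times $k\lambda^2$ operations and count a stopped run as an error. Probabilities are over the infected set and the hash function. By averaging, some fixed hash function, and hence some fixed matrix, meets the same error bound.

\section{An Outer Code to Prove Theorem~\ref{thm:opt}}\label{sec:opt}

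Here we use a code of very large distance, so that a small fraction of the rounds identifies a person. Take $D=\max\{\ln(n/k),\log k\}$. Since $s\geq(1-2\gamma)d\log e$,
\begin{equation}\label{eq:rate}
(1-4\gamma)sR\geq(1+\gamma)\log(n/k).
\end{equation}

\subsection{Codewords and decoder}

Let $\log|\Sigma|=\lceil(s+1)t/\gamma\rceil$. A given string of $\Sigma^R$ agrees in more than $\gamma R/t$ places with at most a fraction $2^R|\Sigma|^{-\gamma R/t}\leq2^{-sR}$ of all strings. Since $\nu'\leq sR$, a greedy search assigns codewords to the suffixes so that any two agree in at most $\gamma R/t$ places. Let $c(x)$ be the codeword of the suffix of $x$.

In each listed household, the decoder drafts the first member $x$, if any, with $c_j(x)\in A_j$ in at least $(1-\gamma)R$ rounds. It then declares infected the members with $c_j(x)\in F_j$ in at least $2\gamma R$ rounds, keeping at most the first $t$.

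Both rules are functions of $R$ subsets of $\Sigma$. The dictionary stores their values, and the codeword of the draft, for all $2^{|\Sigma|R}=n^{O(1)}$ inputs. Exhaustive search builds the code and the dictionary in $n^{O(1)}$ time.

\subsection{WA analysis}

Fix a typical ward. Let $\UU_H(J)$ be the event that one of the following holds:
\begin{itemize}
\item $H$ has exactly one infected member $x$, and $c_j(x)\notin A_j$ in at least $\gamma R/2$ rounds of $J$;
\item some healthy $x\in H$ has $c_j(x)\in A_j\setminus T_j$ in at least $(1-3\gamma)R$ rounds of $J$.
\end{itemize}
Suppose that $H$ has at most one infected member and a wrong draft. Either the infected member fails the drafting threshold, or a healthy member passes it. A healthy member's letter lies in $T_j$ in at most $\gamma R/t$ rounds. Since $2\rho<\gamma/2$, in both cases $H$ is unlucky.

The ward has $2^\nu\leq2Kn/k$ labels. By Lemma~\ref{lem:round}(b) and \eqref{eq:rate}, for large $d$ we may take
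\begin{align*}
\sum_Hp_H&\leq K2^R\Bigl(\frac{13}{\gamma d}\Bigr)^{\gamma R/2}+\frac{2Kn}k\,2^{R-(1-3\gamma)sR}\\
&\leq K2^{-R}+2K(n/k)^{-\gamma}=n^{-\Omega(1)}.
\end{align*}
Apply Lemma~\ref{lem:unlucky} with a large constant $f$. Except with probability $O(k^{-2})$, the ward has at most $f+t$ wrong drafts and \eqref{eq:reliable} holds. By Lemma~\ref{lem:ward} and a union bound, all wards are typical and satisfy \eqref{eq:reliable} except with probability $O(1/k)$.

A healthy person is then never declared. In a reliable round $F_j\subseteq T_j$, and the household has at most $t$ infected members. So the person's letter lies in $F_j$ in at most $2\rho R+t\cdot\gamma R/t<2\gamma R$ rounds.

Now let $x$ be infected. By Lemma~\ref{lem:round}(c), the probability that $c_j(x)\in F_j^*$ in fewer than $3\gamma R$ rounds is at most
\[ 2^R(3\cdot2^{-d})^{(1-3\gamma)R}\leq2^{-(1-4\gamma)dR}\leq k^{-1-\gamma}. \]
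Except with probability $k^{-\gamma}$, this happens to no infected person. By \eqref{eq:reliable}, each of them then has $c_j(x)\in F_j$ in at least $2\gamma R$ rounds. Their households are listed, so all are declared.

\subsection{Section wrap up}

The decoder makes two dictionary lookups per listed household, so all its work is routine and \eqref{eq:routine} applies. The WA and TLE probabilities are $n^{-\Omega(1)}$. By \eqref{eq:tests}, $m=(1+O(\gamma))c^*(\theta)k\ln n$. Taking $\gamma$ small proves Theorem~\ref{thm:opt}.

\section{An Outer Code to Prove Theorem~\ref{thm:free}}\label{sec:free}

We now shrink the alphabet so that $A_j$ is usually a single letter. Drafting becomes syndrome decoding. The few wards in which it fails are repaired by a search. Take $D=\max\{\ln n,\log k\}$ and $\Sigma=\{0,1\}^a$ with $a=\lfloor(1-\gamma)s\rfloor$. For large $d$ we have $d\leq(1-3\gamma)d\log e\leq a\leq d\log e$, and $aR\leq2\log n$.

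\subsection{Codewords and decoder}

The first $R_0=R-\lceil3\gamma R\rceil$ letters of $c(x)$ are its \emph{message}. The message is the suffix of $x$ followed by a \emph{tag} of $\tau=aR_0-\nu'$ bits, obtained by hashing $x$. We have $aR_0\geq(1-7\gamma)(1+20\gamma)\log n$, so
\begin{equation}\label{eq:tag}
\tau\geq(1+11\gamma)\log k.
\end{equation}

The other letters are a random $\mathbf F_2$-linear function of the message. This function is drawn once from the hash function and is shared by all wards. At most $2^R|\Sigma|^{2\gamma R}$ nonzero strings have at most $2\gamma R$ nonzero letters. Each lies in the resulting linear code with probability at most $|\Sigma|^{-3\gamma R}$. So the code corrects $\gamma R$ letter errors except with probability $2^{R-\gamma aR}=n^{-\Omega(1)}$. We fix a code that does.

The decoder builds a table from syndromes to error patterns in $n^{6\gamma}\polylog n=o(k)$ time. It also tabulates the syndrome map on each of $O(1)$ pieces of at most $\frac12\log k$ bits. Correcting a string then takes $O(1)$ operations.

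For a listed household, the decoder picks the first letter of each $A_j$, or $0$ if $A_j$ is empty, and corrects the resulting string. If this gives a message whose tag matches the hash of the person it names, that person is drafted. If every positive Phase II test of the ward contains a drafted person, the drafts are the output for that ward.

Otherwise the ward is \emph{searched}. Only the rounds $j\leq R_0$ are used. For each listed household, let $\hat r$ be the largest integer in $[0,t]$ such that $|F_j|\geq\hat r$ in more than $2\rho R$ rounds. If $\hat r\geq1$, put
\[ \Lambda_j=\begin{cases}F_j&\text{if }|F_j|=\hat r,\\V_j&\text{otherwise.}\end{cases} \]
Enumerate the messages whose $j$th letter lies in $\Lambda_j$ for all but at most $2\rho R$ values of $j$. The output for the ward consists of the persons named by enumerated messages with matching tags.

\subsection{WA analysis of the drafts}

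Define the corrected string for every household, listed or not. These $WB2^h=O(k^{1+\gamma})$ strings are independent of the tags of healthy persons. By \eqref{eq:tag}, no healthy person is drafted, except with probability $k^{-\gamma}$.

In a typical ward, let $\UU_H(J)$ be the event that $H$ has exactly one infected member and $A_j\neq T_j$ in at least $\gamma R/2$ rounds of $J$. By Lemma~\ref{lem:round}(b), a balanced cell of such a household has $A_j\neq T_j$ with probability at most $13/(\gamma d)+2^{a-s}\leq14/(\gamma d)$. For large $d$ we may therefore take
\begin{equation}\label{eq:miss}
\sum_Hp_H\leq K2^R\Bigl(\frac{14}{\gamma d}\Bigr)^{\gamma R/2}\leq K(4t)^{-12R}.
\end{equation}
An uncrowded infected person who is not drafted has more than $\gamma R$ wrong letters, so the household is unlucky. Lemmas \ref{lem:ward}, \ref{lem:overlap}, and~\ref{lem:unlucky} now show that all wards are typical and satisfy \eqref{eq:reliable}, except with probability $O(k^{-\gamma})$.

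\subsection{WA analysis of the search}

Let $H$ be a household with $r\geq1$ infected members in a typical ward. Call a round $j\leq R_0$ \emph{perfect} if $|T_j|=r$ and $T_j\subseteq F_j^*$. Put $\Lambda_j^*=T_j$ in perfect rounds and $\Lambda_j^*=V_j$ in the others, and let
\[ X_H=8^R\prod_{j\leq R_0}|\Lambda_j^*|. \]

\begin{lemma}\label{lem:search}
Condition on the household of each infected person. Then $H$ has fewer than $\gamma R$ perfect rounds with probability at most $k^{-1-\gamma}$. Moreover, $(\EE X_H^{4/3})^{3/4}\leq(4t)^{2R}$.
\end{lemma}
\begin{IEEEproof}
First condition also on the codewords of all infected persons, so that the rounds are independent. Let $I_j$ indicate that two infected members of $H$ have the same $j$th letter. By Lemma~\ref{lem:round}(c), round $j$ is imperfect with probability at most $\xi_j=I_j+3t2^{-d}$. In a perfect round $|\Lambda_j^*|\leq t$. In an imperfect round $|\Lambda_j^*|^{4/3}\leq|\Sigma|^{1/3}(t+|V_j\setminus T_j|)$. Lemma~\ref{lem:round}(d) and $|\Sigma|\leq e^d$ give
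\begin{equation}\label{eq:moment}
\EE|\Lambda_j^*|^{4/3}\leq t^{4/3}+e^{d/3}(t+2e^d2^{-d})\xi_j+o_q(1).
\end{equation}

Now average over the $r$ messages in $H$. Their suffixes are sampled without replacement from at least $2^{\nu'-1}$ values, and their tags are uniform. So their joint law is at most $4^t$ times the law of $r$ independent uniform messages. Under the latter law the $\xi_j$ are independent, with $\EE\xi_j\leq t^22^{-a}+3t2^{-d}\leq4t^22^{-d}$.

Since $R_0-\gamma R\geq(1-5\gamma)R$, the first probability is at most
\[ 4^t2^R(4t^22^{-d})^{(1-5\gamma)R}\leq2^{-(1-6\gamma)dR}\leq k^{-1-\gamma}. \]
Since $e^{4/3}<4$, the right side of \eqref{eq:moment} has mean at most $t^2$ for large $d$. Hence $\EE X_H^{4/3}\leq4^t(16t^2)^R$, which gives the second claim.
\end{IEEEproof}

Let $\mathcal G$ be the event that no healthy person is drafted, all wards are typical and satisfy \eqref{eq:reliable}, and every infected household has at least $\gamma R$ perfect rounds. We have shown that $\mathcal G$ fails with probability $O(k^{-\gamma})$. Assume that it holds.

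Every infected household has a round that is both perfect and regular. In that round, each infected member has a test containing no other infected person. So if a ward is not searched, all its infected persons were drafted and its output is correct.

Consider a searched ward and a listed household with $r\geq0$ infected members. Reliable rounds have $F_j\subseteq T_j$, so $|F_j|\leq r$. If $r\geq1$, equality holds in a reliable round exactly when it is perfect, and there are at least $(\gamma-2\rho)R>2\rho R$ such rounds. Thus $\hat r=r$. When $r\geq1$, it follows that $\Lambda_j=\Lambda_j^*\supseteq T_j$ in every reliable round. So the message of every infected member is enumerated and accepted.

Let $\mathcal C_H$ be the set of messages whose $j$th letter lies in $\Lambda_j^*$ for all but at most $4\rho R$ values of $j$. Every enumerated message lies in $\mathcal C_H$. Since $4\rho a\leq1$,
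\[ |\mathcal C_H|\leq2^R|\Sigma|^{4\rho R}\prod_j|\Lambda_j^*|\leq2^{-R}X_H. \]
The set $\mathcal C_H$ is defined without reference to the tags of healthy persons and is independent of them. So the expected number of its messages that name a healthy person and carry the matching tag is at most $2^{-\tau}\EE X_H$. Sum over the at most $k$ infected households. For large $d$ we have $(4t)^{2R}\leq k^\gamma$, so by \eqref{eq:tag} the sum is at most $k^{-\gamma}$. The WA probability is therefore $n^{-\Omega(1)}$.

\subsection{TLE analysis}

Drafting and computing $\hat r$ take $O(\lambda)$ operations per listed household, by passes and table lookups. So everything except the enumeration is routine work.

To enumerate, try each of the at most $2^R$ sets of exceptional rounds and list the corresponding product set. On $\mathcal G$, this happens only for infected households, and it costs at most $X_H\polylog n$ for each.

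Fix a ward. Let $X$ be the sum of $X_H$ over its infected households if it is typical, and $0$ otherwise. By Lemma~\ref{lem:search} and Minkowski's inequality, $(\EE X^{4/3})^{3/4}\leq K(4t)^{2R}$.

Let $\mathcal B$ be the event that the ward has a crowded person or an unlucky household. On $\mathcal G$, the ward is searched only if $\mathcal B$ occurs, since otherwise all its drafts are right. Lemma~\ref{lem:ward}, Lemma~\ref{lem:unlucky} with $f=1$, and \eqref{eq:miss} give
\begin{align*}
\Prob\{\mathcal B\}&\leq k^{-\gamma/50}+K(4t)^{-12R}+k^{-2}\\
&\leq(K+2)(4t)^{-12R}.
\end{align*}
The last step holds for large $d$ because $R\leq2\log(n)/d$. By H\"older's inequality,
\[ \EE[X1_{\mathcal B}]\leq K(4t)^{2R}\Prob\{\mathcal B\}^{1/4}\leq(4t)^{-R}\polylog n. \]
Summing over wards, the expected cost of all enumerations on $\mathcal G$ is $k\,n^{-\Omega(1)}$. By Markov's inequality, it exceeds $k$ with probability $n^{-\Omega(1)}$.

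\subsection{Section wrap up}

All tables are built in $O(k)$ operations. With \eqref{eq:routine}, the decoder finishes in $O(k\lambda^2)$ operations and is correct, except with probability $n^{-\Omega(1)}$. By \eqref{eq:tests},
\[ m=(1+O(\gamma))\max\Bigl\{\frac1{\ln2},\ \frac\theta{\ln(2)^2}\Bigr\}k\ln n. \]
Taking $\gamma$ small proves Theorem~\ref{thm:free}.

\end{document}
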